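\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\layer}{{(\ell)}}
\newcommand{\player}{{(\ell-1)}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Energy decay in deep feature extractors follows from the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
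\maketitle

\begin{abstract}
Getter bounded the energy that reaches the deep layers of a feature extractor, both in a general operator model and for scattering networks over locally compact abelian (LCA) groups. We give simpler proofs of these theorems at full strength. For scattering networks, the known proof estimates a kernel pointwise, covers the frequency support of each filter, and demodulates piece by piece. We replace these steps by one comparison of autocorrelations and one application of the Cauchy--Schwarz inequality. The resulting rate is a ratio of two Haar measures. It is never worse than the known rate, and it is attained in examples.
\end{abstract}

\section{Introduction}

A deep feature extractor can only be evaluated to finite depth. The loss caused by truncation is controlled by the energy $W_N(f)$ that an input $f$ sends to the $N$-th layer. If every node emits a fixed fraction of its energy as a feature, then $W_N(f)$ decays exponentially in $N$. The work lies in bounding this fraction from below, and we show that a short computation suffices.

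\subsection{Prior work}

Energy propagation in scattering convolutional neural networks (CNNs) was first studied by Mallat \cite{mallat}. Exponential decay for all inputs was proved by Czaja and Li for uniform covering frames on $\R^d$ \cite[Proposition 3.3]{czajali}, and by Zou and Lerman on graphs \cite[Proposition 3.3]{zou}. For wavelet filters the decay can be arbitrarily slow \cite{fuhr}.

Getter \cite{getter} proved a generic rate for feature extractors over measure spaces (Theorem II.4 there), and explicit rates for scattering over compact abelian groups (Theorem III.2) and over arbitrary LCA groups (Theorem III.4). The last of these has the most substantial proof, which follows the scheme of \cite{czajali}:
\begin{enumerate}
\item construct a nonnegative kernel whose Fourier transform is dominated by that of the low-pass filter;
\item bound this transform from below on a smaller neighborhood of the identity;
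\item cover the frequency support of each filter by translates of that neighborhood;
\item modulate the kernel to each translate and add up the resulting estimates;
\item bound the number of translates by a ratio of measures, using an LCA version of Ruzsa's covering lemma \cite{ruzsa}.
\end{enumerate}

More recently, Getter \cite{universal} used autocorrelations to show that $W_N(f)\to0$ whenever the low-pass multiplier is nonzero at the origin. That result needs no support condition, but it gives no rate that is uniform over $L^2$.

\subsection{Our contributions}

We reprove all three theorems of \cite{getter}, using only basic Fourier analysis on LCA groups \cite{rudin}. For the generic rate the gain is modest: one line replaces an expansion in an orthonormal basis.

The main simplification concerns LCA groups. Theorem \ref{thm:main} obtains a ratio of measures directly, through the single chain of inequalities \eqref{eq:chain}. The frequency support is never decomposed, so steps 2--5 disappear. All that remains of step 1 is a weight that Plancherel's theorem supplies by itself. The rates of \cite{getter} follow by inserting particular neighborhoods. The statement of \cite[Theorem III.4]{getter} also contains an estimate for a covering number. We include Ruzsa's argument for it, although none of our bounds on $W_N(f)$ depends on it.

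The individual steps of \eqref{eq:chain} have precedents. The first is the Cauchy--Schwarz step behind van der Corput's inequality and behind the lower bound for additive energy in terms of a sumset \cite[Section 2.3]{taovu}. The comparison in the middle is a majorant argument in the tradition of Wiener and Shapiro \cite{shapiro}. The end of the chain is a version of the correlation inequality \cite[Lemma 2.1]{universal}. What we add is their combination, applied to the power spectra of a signal and of its modulus.

\section{Energy decay in general feature extractors}

\subsection{The model}

We work in the setting of \cite{getter}. For $\ell\in\N_0$, let $\Hcal^\layer$ be the complex $L^2$-space of a measure space, and let $A^\layer$ be a bounded linear operator on it. For $\ell\in\N$, let $\Lcal^\layer$ be an at most countable family of bounded linear operators $\Hcal^\player\to\Hcal^\layer$, and let $\sigma^\layer:\Hcal^\layer\to\Hcal^\layer$ be $1$-Lipschitz with $\sigma^\layer(0)=0$.

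\begin{assumption}\label{ass:frame}
Whenever $\ell\in\N$ and $h\in\Hcal^\player$,
\[
\norm{A^\player h}^2+\sum_{L\in\Lcal^\layer}\norm{Lh}^2\le\norm{h}^2 .
\]
\end{assumption}

A path of length $N$ is a tuple $p=(L^{(1)},\dots,L^{(N)})$ with $L^\layer\in\Lcal^\layer$. For $f\in\Hcal^{(0)}$, put
\begin{align*}
U[p]f&:=\sigma^{(N)}L^{(N)}\cdots\sigma^{(1)}L^{(1)}f,\\
W_N(f)&:=\sum_{p\text{ of length }N}\norm{U[p]f}^2 .
\end{align*}
Let $\Rcal^{(N)}$ be the set of all $U[p]f$ with $p$ of length $N$ and $f\in\Hcal^{(0)}$.

\subsection{Reduction to a single node}

We use the same reduction as \cite{czajali,getter}. Suppose that $c_\ell\in[0,1]$ and
\begin{equation}\label{eq:node}
\norm{A^\layer g}^2\ge c_\ell\norm{g}^2\qquad(g\in\Rcal^\layer,\ 1\le\ell<N).
\end{equation}
The nonlinearities do not increase norms, so Assumption \ref{ass:frame} gives, for every $\ell\ge0$ and $g\in\Hcal^\layer$,
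\[
\sum_{L\in\Lcal^{(\ell+1)}}\norm{\sigma^{(\ell+1)}Lg}^2\le\norm{g}^2-\norm{A^\layer g}^2 .
\]
For $\ell=0$ this bounds $W_1(f)$. For $1\le\ell<N$, summing over $g=U[p]f$ gives $W_{\ell+1}(f)\le(1-c_\ell)W_\ell(f)$. Hence
\begin{equation}\label{eq:decay}
W_N(f)\le\bigl(\norm{f}^2-\norm{A^{(0)}f}^2\bigr)\prod_{\ell=1}^{N-1}(1-c_\ell).
\end{equation}

\subsection{The generic rate}

Let $E^\layer$ be the set of pairs $(\lambda,\eta)\in[0,1]\times\Hcal^\layer$ with $\norm{\eta}=1$ and $(A^\layer)^*A^\layer\eta=\lambda\eta$. Put $C^\layer:=1$ if $\Rcal^\layer=\{0\}$, and otherwise
\[
C^\layer:=\inf_{0\ne g\in\Rcal^\layer}\ \sup_{(\lambda,\eta)\in E^\layer}\frac{\lambda\,|\ip{g,\eta}|^2}{\norm{g}^2}\in[0,1],
\]
where an empty supremum or infimum counts as $0$.

\begin{theorem}[{\cite[Theorem II.4]{getter}}]\label{thm:generic}
The bound \eqref{eq:decay} holds with $c_\ell=C^\layer$, for all $f\in\Hcal^{(0)}$ and $N\in\N$.
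\end{theorem}
\begin{proof}
See Appendix \ref{app:generic}.
\end{proof}

\begin{remark}
The application to discrete domains \cite[Corollary II.6]{getter} follows as in that paper. Suppose that in layer $\ell$ all sets of positive measure have measure at least $m>0$, that $\sigma^\layer$ takes nonnegative values, and that $\lambda^{1/2}\eta\ge a^{1/2}>0$ a.e.\ for some $(\lambda,\eta)\in E^\layer$. For $g\in\Rcal^\layer$, Markov's inequality gives $m\norm{g}_\infty\le\norm{g}_1$, and so
\[
\lambda|\ip{g,\eta}|^2\ge a\norm{g}_1^2\ge am\norm{g}_\infty\norm{g}_1\ge am\norm{g}^2 .
\]
Thus $C^\layer\ge am$ as soon as $\Rcal^\layer$ has a nonzero element.
\end{remark}

\section{Energy decay in scattering CNNs over LCA groups}

\subsection{The scattering setting}

Let $G$ be an LCA group with dual $\Gh$, both written multiplicatively. Choose Haar measures $\mathrm{d}x$ on $G$ and $\mu$ on $\Gh$ so that the Fourier transform $\Fcal f(\xi)=\widehat f(\xi)=\int_G f(x)\overline{\xi(x)}\dd x$ extends to a unitary operator. For subsets of $\Gh$, the symbols $KV$ and $V^k$ denote product sets.

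Let $\Psi\cup\{\chi\}\subseteq L^1(G)\cap L^2(G)$ be an at most countable family with
\begin{equation}\label{eq:LP}
|\widehat\chi|^2+\sum_{\psi\in\Psi}|\widehat\psi|^2=1\quad\text{a.e. on }\Gh .
\end{equation}
In every layer of the associated scattering CNN, the space is $L^2(G)$, the family $\Lcal^\layer$ consists of the convolutions with $\psi\in\Psi$, the output is $A^\layer g=g*\chi$, and $\sigma^\layer g=|g|$. Assumption \ref{ass:frame} holds by \eqref{eq:LP} and Plancherel's theorem.

\begin{assumption}
The set $\Gamma_\Psi$ of common zeros of the functions $\widehat\psi$, $\psi\in\Psi$, is a neighborhood of the identity $1\in\Gh$.
\end{assumption}

By \eqref{eq:LP}, we have $|\widehat\chi|=1$ a.e.\ on $\Gamma_\Psi$. In particular, $\mu(\Gamma_\Psi)\le\norm{\chi}^2<\infty$. We write $K_\psi:=\supp\widehat\psi$, read $1/\infty$ as $0$, and leave aside the trivial case in which $\Psi$ has no nonzero element and every $W_N$ vanishes.

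\subsection{A rate without coverings}

\begin{theorem}\label{thm:main}
Let $V=V^{-1}\subseteq\Gh$ be an open neighborhood of $1$ with $V^2\subseteq\Gamma_\Psi$, and put
\[
\beta(V):=\frac{\mu(V)}{\sup_{\psi\in\Psi}\mu(K_\psi V)}\in[0,1].
\]
Then all $f\in L^2(G)$ and $N\in\N$ satisfy
\begin{equation}\label{eq:main}
W_N(f)\le\bigl(\norm{f}^2-\norm{f*\chi}^2\bigr)\,q^{N-1}
\end{equation}
with $q=1-\beta(V)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Both scattering theorems of \cite{getter} are consequences.

\begin{corollary}[{\cite[Theorems III.2 and III.4]{getter}}]\label{cor:getter}\leavevmode
\begin{enumerate}
\item[(a)] If $G$ is compact and $\#K_\psi\le S\in\N$ for all $\psi\in\Psi$, then \eqref{eq:main} holds with $q=1-1/S$. For finite $G$, the value $S=\#G-\#\Gamma_\Psi$ is admissible.
\item[(b)] For arbitrary $G$, some open neighborhood $\Gamma=\Gamma^{-1}$ of $1$ satisfies $\Gamma^8\subseteq\Gamma_\Psi$. Given any such $\Gamma$, let $\Ncal\in\N\cup\{\infty\}$ be minimal such that each $K_\psi$ is covered by $\Ncal$ translates of $\Gamma^2$. Then \eqref{eq:main} holds with
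\[
q=\alpha:=1-\frac{\mu(\Gamma^2)^2}{\Ncal\,\mu(\Gamma^4)^2}\in[0,1].
\]
\item[(c)] In the setting of (b),
\[
\Ncal\le\sup_{\psi\in\Psi}\left\lfloor\frac{\mu(K_\psi\Gamma)}{\mu(\Gamma)}\right\rfloor .
\]
If $\sup_\psi\mu(K_\psi\Gamma)<\infty$, as is always the case for discrete $G$, then $\alpha<1$ and the energy decays exponentially on all of $L^2(G)$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\begin{remark}
The proof of (b) shows that the ratio $\mu(\Gamma^2)/\mu(\Gamma^4)$ need not be squared. Theorem \ref{thm:main} also allows larger neighborhoods. For instance, let $G=\R^d$, let $(-r,r)^d\subseteq\Gamma_\Psi$, and let each $K_\psi$ be an axis-parallel cube of side $r$. Then $V=(-r/2,r/2)^d$ gives $\beta(V)=2^{-d}$, whereas $\Gamma=(-r/8,r/8)^d$ gives $1-\alpha\le8^{-d}$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} can hold with equality at $N=2$. Let $G$ be finite, and take subgroups $V\subsetneq H\subsetneq\Gh$. Put $\widehat\chi=\one_V$, and let the $\widehat\psi$ be the indicator functions of $H\setminus V$ and of the cosets $\xi H\ne H$. Then $\beta(V)=\#V/\#H$. Choose $\widehat f=\one_{\xi H}$ with $\xi\notin H$. Since $\Fcal^{-1}\one_H\ge0$, we have $\Fcal|f|=\one_H$. Therefore $f*\chi=0$ and $W_2(f)=\mu(H\setminus V)=(1-\beta(V))\norm{f}^2$.
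\end{remark}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}

For $(\lambda,\eta)\in E^\layer$ we have $\norm{A^\layer\eta}^2=\lambda$, so by Cauchy--Schwarz
\[
\lambda\,|\ip{g,\eta}|=|\ip{A^\layer g,A^\layer\eta}|\le\lambda^{1/2}\norm{A^\layer g}.
\]
Thus $\lambda|\ip{g,\eta}|^2\le\norm{A^\layer g}^2$, which yields \eqref{eq:node} with $c_\ell=C^\layer$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Each element of $\Rcal^\layer$ has the form $|u|$, where $u=h*\psi$ with $h\in L^2(G)$ and $\psi\in\Psi$. We verify \eqref{eq:node} with $c_\ell=\beta(V)$, and may assume that $\norm{u}=1$ and $\mu(K_\psi V)<\infty$.

The power spectra $P:=|\Fcal u|^2$ and $Q:=\bigl|\Fcal|u|\bigr|^2$ are probability densities on $\Gh$, and $P$ vanishes outside $K_\psi$. By Plancherel's theorem, their inverse Fourier transforms are the autocorrelations
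\[
\check P(x)=\int_G u(xy)\overline{u(y)}\dd y,\quad
\check Q(x)=\int_G|u(xy)u(y)|\dd y .
\]
Hence $|\check P|\le1$ and $|\check P|\le\check Q$, so that $|\check P|^2\le\check Q$.

The function $P*\one_V$ has integral $\mu(V)$ and vanishes outside the open set $K_\psi V$. Put $w:=\Fcal^{-1}\one_V\in L^2(G)$. Cauchy--Schwarz, followed by Plancherel's theorem and the convolution theorem for $L^1*L^2$, gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\frac{\mu(V)^2}{\mu(K_\psi V)}
&\le\norm{P*\one_V}^2=\int_G|\check P|^2|w|^2\dd x\\
&\le\int_G\check Q\,|w|^2\dd x=\ip{Q*\one_V,\one_V}\\
&\le\mu(V)\int_{V^2}Q\dd\mu .
\end{aligned}
\end{equation}
The last step holds because $(Q*\one_V)(\xi)=\int_{\xi V}Q\dd\mu$, and $\xi V\subseteq V^2$ for $\xi\in V$. Since $|\widehat\chi|=1$ a.e.\ on $V^2$,
\[
\bigl\lVert|u|*\chi\bigr\rVert^2\ge\int_{V^2}Q\dd\mu\ge\frac{\mu(V)}{\mu(K_\psi V)}\ge\beta(V).
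\]
This is \eqref{eq:node}, and \eqref{eq:decay} becomes \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:getter}}\label{app:cor}

(a) Here $\Gh$ is discrete, and $V=\{1\}$ gives $\beta(V)\ge1/S$. For finite $G$, use $K_\psi\subseteq\Gh\setminus\Gamma_\Psi$ and $\#\Gh=\#G$.

(b) By continuity of multiplication, $O^8\subseteq\Gamma_\Psi$ for some open $O\ni1$, and $O\cap O^{-1}$ is a possible $\Gamma$. For any $\Gamma$ as in the statement, $0<\mu(\Gamma^2)\le\mu(\Gamma^4)<\infty$, so $\alpha\in[0,1]$. Apply Theorem \ref{thm:main} with $V=\Gamma^2$. The definition of $\Ncal$ gives $\mu(K_\psi\Gamma^2)\le\Ncal\mu(\Gamma^4)$, whence
\[
\beta(\Gamma^2)\ge\frac{\mu(\Gamma^2)}{\Ncal\,\mu(\Gamma^4)}\ge1-\alpha .
\]

(c) If $\sup_\psi\mu(K_\psi\Gamma)<\infty$, then $\beta(\Gamma)>0$, and exponential decay is immediate from Theorem \ref{thm:main}. For discrete $G$, the dual is compact and this supremum is at most $\mu(\Gh)<\infty$.

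It remains to bound $\Ncal$, which also gives $\alpha<1$. We follow Ruzsa \cite{ruzsa}. Fix $\psi$ with $\mu(K_\psi\Gamma)<\infty$. If $\xi_1,\dots,\xi_n\in K_\psi$ have pairwise disjoint translates $\xi_k\Gamma$, then $n\le\lfloor\mu(K_\psi\Gamma)/\mu(\Gamma)\rfloor$. Choose such a family with $n$ maximal. For every $\xi\in K_\psi$, the set $\xi\Gamma$ then meets some $\xi_k\Gamma$, that is, $\xi\in\xi_k\Gamma^2$. So $n$ translates of $\Gamma^2$ cover $K_\psi$. \qed

\end{document}
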